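# Confirming the Fragility of IV Conclusions without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable (IV) sensitivity analysis often finds that a small violation of exclusion or exogeneity would overturn the conclusion. Can a sample confirm such a finding when the outcome is continuous? We show that it can under the Kolmogorov–Smirnov relaxation of Diegert, Masten, and Poirier (2026), while confirmation can be impossible under each of their three density-based relaxations. We solve the Kolmogorov–Smirnov model in closed form for any bounded outcome, using instrumental inequalities with a switching cost. Its falsification point is exactly twice the distance from the data to the baseline model, and Smirnov's distribution gives a finite-sample test of instrument validity. With $J$ instrument values and $n$ observations per value, the breakdown point has minimax rate $\sqrt{\log J/n}$ and a finite-sample two-sided confidence interval. The bounds themselves are harder to estimate. At sensitivity parameter $K$ they are estimable at rate $\sqrt{\log J/(nK)}$, which is optimal with many instrument values and optimal up to a logarithm otherwise.

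**JEL classification:** C12, C14, C21, C26

**Keywords:** Instrumental Variables, Sensitivity Analysis, Breakdown Point, Partial Identification, Minimax Estimation

## 1 Introduction

IV analyses assume that potential outcomes are unrelated to the instrument. Diegert, Masten, and Poirier (2026), henceforth DMP, relax this assumption by degrees and without first stage monotonicity. A natural summary of their analysis is the *breakdown point*, the smallest relaxation at which a conclusion fails. In their application it is small, so the conclusion is fragile.

Establishing robustness requires a lower confidence bound on the breakdown point. Establishing fragility requires an upper one, and with continuous outcomes this is harder. The baseline bounds depend on the pointwise maximum of several densities. Oscillations too fine for a sample to detect can make an apparently irrelevant instrument point identify the treatment effect. We show that this problem carries over to all three sensitivity models that DMP use for continuous outcomes.

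DMP also define a Kolmogorov–Smirnov (KS) model, which bounds by $K$ the distance between potential outcome cdfs across instrument values. They analyze it for binary outcomes and sketch a linear program for discrete ones. For continuous outcomes they replace it with a distance between densities. We ask what the KS model identifies in general, and whether its breakdown point can be learned.

Our first result solves the model. Move along the outcome axis, collecting observed probability mass from one instrument value at a time and paying $K$ for each change of value. The model is refuted exactly when one can earn more than 1. The best payoffs up to each point are the sharp cdf bounds, and one distribution attains them at all points at once. A single pass through the sorted data computes them.

We then turn to inference. The falsification and breakdown points are Lipschitz functions of the observed cdfs. They can therefore be estimated at the root-$n$ rate with no smoothness condition or tuning parameter. This holds even though the bounds at $K=0$ have no uniformly consistent estimator. We also quantify how the bounds become harder to estimate as $K$ shrinks.

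Section 2 gives the identification results and Section 3 the statistical ones. Section 4 treats the density-based models. Proofs are in the appendices.

### Related Literature

The baseline model is studied by Manski (1990), Pearl (1995), Balke and Pearl (1997), and, for continuous outcomes, Kitagawa (2021). Kline and Santos (2013) use the KS distance to relax missingness at random, and they conduct inference on breakdown curves. Their restriction ties an unknown cdf to an observed one, whereas here all $J$ cdfs are unknown. Masten, Poirier, and Ren (2025) obtain attainable cdf bounds under relaxations of unconfoundedness. Olivas-Martinez and Tchetgen Tchetgen (2026) obtain sharp bounds when the instrument is valid and treatment confounding is limited.

Masten and Poirier (2021) introduce falsification points. Masten and Poirier (2020), Duarte (2026), and Hounyo (2026) construct lower confidence bounds for breakdown quantities in other models. We know of no earlier upper confidence bound or minimax rate for an IV breakdown point with an unrestricted outcome distribution.

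Kitagawa (2008) tests instrument independence by estimating the integrated envelope of the densities. Our test needs no density estimate or partition. It minimizes a classical statistic over imputations, an idea that Zeng, Adams, and Bodenham (2024) use for rank tests. The preprint *Permutation Tests for Compatibility* (2026) gives a finite-sample test of IV implications that rely on monotonicity.

Several of our tools are borrowed. Solving difference constraints by longest paths is classical. For $J=2$ our payoff is a form of the truncated variation of Łochowski (2011), which Miłoś (2013) links to the Skorokhod problem. One of our lower bounds uses the moment matching of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). The argument in Section 4 is of the kind in Donoho (1988).

## 2 Identification with General Outcomes

### 2.1 Model, Parameters of Interest, and Assumptions

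Let $X\in\{0,1\}$ be the treatment and $Z\in\{1,\dots,J\}$ the instrument, with $J\ge2$. Following DMP, write $Y(x)=Y(x,Z)$ for the potential outcomes and $Y=Y(X)$ for the observed outcome.

**Assumption 1.** $Y(0),Y(1)\in[0,1]$, and $p_z:=\mathbb P(Z=z)>0$ for all $z$.

Outcomes may be discrete, continuous, or mixed. Define
$$F_{x,z}(t):=\mathbb P(Y(x)\le t\mid Z=z),\qquad H_{x,z}(t):=\mathbb P(Y\le t,\,X=x\mid Z=z).$$
We view these as functions on $[-1,1]$ and use the same letters for the associated measures. The observable $H_{x,z}$ are collectively denoted by $P$. The weights $p_z$ are fixed throughout.

**Assumption 2** (KS model; DMP, Definition 5). For a known $K\ge0$, $\|F_{x,z}-F_{x,z'}\|_\infty\le K$ for all $x,z,z'$.

The baseline model is $K=0$, and $K\ge1$ is no restriction. As in DMP, $K>0$ can represent a failure of exclusion or of exogeneity.

Let $\Pi_x(K)$ be the set of $J$-tuples $(F_z)$ of cdfs of distributions on $[0,1]$ such that
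$$F_z-H_{x,z}\text{ is nondecreasing}\quad\text{and}\quad\|F_z-F_{z'}\|_\infty\le K\qquad\text{for all }z,z'. \tag{1}$$
The identified set for $(F_{x,z})$ is $\Pi(K):=\Pi_0(K)\times\Pi_1(K)$. Condition (1) is clearly necessary. It is sufficient because we can draw $Y(x)$ for units with $X=1-x$ and $Z=z$ from the normalized measure $F_z-H_{x,z}$.

The *falsification point* is $\underline K:=\inf\{K:\Pi(K)\ne\emptyset\}$. Our main target is $\mathrm{ATE}:=\mathbb E[Y(1)-Y(0)]$. We add the argument $P$ when the dependence on it matters.

### 2.2 Instrumental Inequalities with a Switching Cost

**Definition 1.** A *schedule* $s$ on $(a,b]$ consists of a number of switches $m=m(s)\ge0$, points $a=t_0\le\dots\le t_{m+1}=b$, and instrument values $z_0,\dots,z_m$. Its mass is
$$H_x[s]:=\sum_{i=0}^m\big(H_{x,z_i}(t_{i+1})-H_{x,z_i}(t_i)\big).$$

Pieces may be empty. Define
$$L_{x,z}(t;K):=\sup\{H_x[s]-Km(s):\ s\text{ on }(-1,t],\ z_m=z\},$$
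$$U_{x,z}(t;K):=\sup\{H_x[s]-Km(s):\ s\text{ on }(t,1],\ z_0=z\}.$$
Set $\underline F_{x,z}:=L_{x,z}$ and $\overline F_{x,z}:=1-U_{x,z}$ on $[0,1)$. Both equal $0$ for $t<0$ and $1$ at $t=1$.

**Theorem 1.** Suppose Assumption 1 holds. Then:

1. $\Pi_x(K)$ is nonempty if and only if
$$H_x[s]\le1+Km(s)\qquad\text{for every schedule }s\text{ on }(-1,1]. \tag{2}$$
Hence $\underline K=\max_x\underline K_x$, where $\underline K_x:=\sup_{m(s)\ge1}(H_x[s]-1)_+/m(s)$.
2. Every $F\in\Pi_x(K)$ satisfies $\underline F_{x,z}\le F_z\le\overline F_{x,z}$ for all $z$.
3. If $K\ge\underline K_x$, the tuples $(\underline F_{x,z})_z$ and $(\overline F_{x,z})_z$ belong to $\Pi_x(K)$.

Inequality (2) is Pearl's instrumental inequality with a charge for each switch. By part 3, the cdf bounds are themselves feasible distributions. They therefore give sharp bounds on every parameter that is monotone in first order stochastic dominance. Let $\underline F_x:=\sum_zp_z\underline F_{x,z}$ and $\overline F_x:=\sum_zp_z\overline F_{x,z}$.

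**Corollary 1.** Suppose Assumption 1 holds and $K\ge\underline K$. Then:

1. The identified set for ATE is the interval with endpoints
$$\underline{\mathrm{ATE}}(K)=\sum_zp_z\int_0^1(U_{1,z}+L_{0,z})\,dt-1,\qquad\overline{\mathrm{ATE}}(K)=1-\sum_zp_z\int_0^1(L_{1,z}+U_{0,z})\,dt.$$
2. The sharp bounds on the quantile treatment effect at $\tau\in(0,1)$ are $\overline F_1^{-1}(\tau)-\underline F_0^{-1}(\tau)$ and $\underline F_1^{-1}(\tau)-\overline F_0^{-1}(\tau)$.
3. $\underline{\mathrm{ATE}}(1)=-\eta$, where $\eta:=\mathbb E|Y-X|$.

At $K=1$ switching never pays, and these are Manski's no-assumption bounds. At $K=0$ switching is free, and $L_{x,z}$ is the integrated envelope of Kitagawa (2021).

### 2.3 Computation

**Proposition 1.** Suppose $Y$ takes the values $y_1<\dots<y_r$, as it does in a sample. Set $\ell^0_z=0$ and
$$a^k_z=\ell_z^{k-1}+H_{x,z}\{y_k\},\qquad\ell^k_z=\max\Big\{a^k_z,\ \max_{z'}a^k_{z'}-K\Big\}.$$
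Then $L_{x,z}(t;K)=\ell^k_z$, where $y_k$ is the largest value not exceeding $t$. The model for $Y(x)$ is refuted if and only if $\max_z\ell^r_z>1$.

The recursion takes $O(rJ)$ operations, and running it downward gives $U_{x,z}$.

For example, let $J=2$ and $r=6$. Let $H_{x,1}$ put mass $1/4$ on each of $y_1,y_3,y_5$, and let $H_{x,2}$ do the same on $y_2,y_4,y_6$. Every dichotomization $\mathbb 1(Y\le t)$ satisfies Pearl's inequality for this $x$. Yet a schedule with five switches has mass $3/2$, so $\underline K_x\ge1/10$. At $K=1/10$ the recursion ends at $(0.9,1)$, so $\underline K_x=1/10$. Applying the binary analysis threshold by threshold is therefore not sharp.

## 3 Estimation and Inference

**Assumption 3.** For each $z$ we observe $n_z\ge n$ iid draws of $(Y,X)$ given $Z=z$, independently across $z$. The weights $p_z$ are known.

This covers iid sampling conditional on the instruments. Replacing $p$ by an estimate $\hat p$ moves each ATE bound by at most $\|\hat p-p\|_1$.

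Let $\hat P$ be the empirical counterpart of $P$. Throughout, $C$ is a positive universal constant whose value may change. Define
$$d(P,P'):=\max_{x,z}\sup_t\max\big\{|H_{x,z}(t)-H'_{x,z}(t)|,\ |H_{x,z}(t,1]-H'_{x,z}(t,1]|\big\}.$$
Each event here is a half-line in either $Y+2X$ or $Y+2(1-X)$. The Dvoretzky–Kiefer–Wolfowitz inequality, with the constant of Massart (1990), then gives
$$\mathbb P\big(d(\hat P,P)>\epsilon\big)\le4J\exp(-2n\epsilon^2). \tag{3}$$
So $\mathbb E\,d(\hat P,P)\le C\sqrt{\log J/n}$. Also, with probability at least $1-\alpha$, $d(\hat P,P)$ is at most
$$\epsilon_\alpha:=\sqrt{\log(4J/\alpha)/(2n)}.$$

The next lemma shows that an error in the data can be absorbed into the sensitivity parameter.

**Lemma 1.** Let $F\in\Pi_x(K;P)$ and $\delta\ge d(P,P')$. Then some $F'\in\Pi_x(K+2\delta;P')$ satisfies $\max_z\|F'_z-F_z\|_\infty\le\delta$.

### 3.1 The Falsification Point

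Let $S:=\max_{z,z'}\|\hat G_z-\hat G_{z'}\|_\infty$, where the $\hat G_z$ are the empirical cdfs of independent uniform samples of sizes $n_z$. For $J=2$ this is Smirnov's two-sample statistic.

**Theorem 2.** Suppose Assumptions 1 and 3 hold. Then:

1. $\underline K(P)=2\min\{d(P,P'):\underline K(P')=0\}$. In particular, $|\underline K(\hat P)-\underline K(P)|\le2d(\hat P,P)$.
2. If $\underline K(P)=0$, then $\mathbb P(\underline K_x(\hat P)>u)\le\mathbb P(S>u)$ for all $x$ and $u$. Equality holds if $X=x$ almost surely and $Y$ is continuously distributed.

Part 1 equates the latent violation needed to rescue the model with twice the observable lack of fit.

Part 2 gives a test of instrument validity: reject when $\underline K(\hat P)$ exceeds the $1-\alpha/2$ quantile of $S$. This test has level $\alpha$ at every sample size. The quantile is at most $2\epsilon_\alpha$, so the power is at least $1-\alpha$ whenever $\underline K(P)>4\epsilon_\alpha$. In particular, the test is consistent against every distribution that refutes the baseline model.

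### 3.2 The Breakdown Point

Define
$$\beta(\tau;P):=\inf\{K\ge0:\text{some element of }\Pi(K;P)\text{ has }\mathrm{ATE}\le\tau\},$$
with $\inf\emptyset=\infty$. The breakdown point for the conclusion $\mathrm{ATE}>0$ is $\beta(P):=\beta(0;P)$. It lies in $[0,1]$ by Corollary 1. Note that $\eta>0$ unless $Y=X$ almost surely.

**Theorem 3.** Suppose Assumptions 1 and 3 hold and $\eta=\eta(P)>0$. Then:

1. $|\beta(\hat P)-\beta(P)|\le2(1+1/\eta)\,d(\hat P,P)$.
2. With probability at least $1-\alpha$, the interval
$$\big[\beta(2\epsilon_\alpha;\hat P)-2\epsilon_\alpha,\ \ \beta(-2\epsilon_\alpha;\hat P)+2\epsilon_\alpha\big]\cap[0,1]$$
contains $\beta(P)$ and has length at most $4(1+1/\eta)\epsilon_\alpha$.
3. Let $p_z=1/J$ and $n_z=n$. Over distributions with $\underline K=0$ and $\eta\ge1/4$, the minimax mean absolute error for $\beta(P)$ is of exact order $\min\{1,\sqrt{\log J/n}\}$.

The upper endpoint in part 2 is what confirms fragility. Computing it does not require knowing $\eta$. The number of instrument values enters only through $\log J$, which matters in judge designs. The lower bound in part 3 uses a binary outcome, so general outcomes cost nothing in the rate.

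### 3.3 The Bounds

Let $\hat L$ and $\hat U$ be the functions $L$ and $U$ computed from $\hat P$. They are defined even when the sample refutes the model.

**Theorem 4.** Suppose Assumptions 1 and 3 hold and $0<K\le1/24$. Then:

1. If $\underline K(P)\le K/2$, then
$$\mathbb E\max_{x,z}\sup_t\big|\min\{\hat L_{x,z}(t;K),1\}-L_{x,z}(t;K)\big|\le C\sqrt{\frac{\log J}{nK}}.$$
The same holds for $U$, and hence for the resulting estimators of the ATE bounds.
2. Let $p_z=1/J$, $n_z=n$, and $nK\ge\log(J/K)$. Over distributions with $\underline K=0$, every estimator of $\overline{\mathrm{ATE}}(K)$ has worst-case mean absolute error at least
$$C^{-1}\sqrt{\frac{\log(1+JK)+1/\log(1/K)}{nK}}.$$

The two rates agree when $J\ge K^{-2}$. For fixed $J$ they differ by a factor of order $\sqrt{\log(1/K)}$, a gap that we do not close. In both cases the error grows as $K$ shrinks, while the rate in Theorem 3 does not involve $K$. The reason is that the sensitivity plot can be very steep near zero, so a small horizontal error can be a large vertical one.

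## 4 Comparison with Density-Based Sensitivity Models

Let $J=2$ and $p_1=p_2=1/2$, and let $f_{x,z}$ be the density of $F_{x,z}$. For continuous outcomes DMP use three models:

- the marginal sensitivity model of Tan (2006), $f_{x,z}\le\Lambda f_{x,z'}$;
- the $c$-dependence of Masten and Poirier (2018), which here is the same model with $\Lambda=(1+2c)/(1-2c)$;
- the supremum distance model, $\|f_{x,1}-f_{x,2}\|_\infty\le\kappa$.

Define their breakdown points as in Section 3.2. Let $g_1(y)=2y$ and $g_0(y)=2-2y$. The densities $f_{x,z}$ may be restricted to any known class containing $g_0$, $g_1$, and the uniform density, such as a Lipschitz ball. We do not impose DMP's simplifying condition that supports agree across values of $(X,Z)$.

Under $P_0$, let $Z$ be independent of $(Y,X)$, let $\mathbb P(X=1)=1/2$, and let $Y$ have density $g_x$ given $X=x$.

**Proposition 2.** Under $P_0$ the three breakdown points are $\Lambda=1$, $c=0$, and $\kappa=0$. Fix $n_1=n_2=n$. Consider an upper confidence bound for one of them, with coverage $1-\alpha$ at every $P$ consistent with the baseline model. With $P_0$-probability at least $1-\alpha$, it is at least $2$, $1/6$, or $2/3$, respectively.

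The conclusion $\mathrm{ATE}>0$ fails under $P_0$ with no relaxation at all, yet no sample size can confirm this in the three models. Smoothness of the potential outcome densities does not help, because it leaves selection into treatment free to oscillate. In the KS model, by contrast, Theorem 3 gives an upper confidence bound of at most $16\epsilon_\alpha$ with $P_0$-probability at least $1-\alpha$.

The proof also shows that the baseline ATE bounds have no uniformly consistent estimator. The proposition does not apply to the ATE breakdown point that DMP report, which uses a binary outcome.

## 5 Conclusion

The KS model has a closed form solution for every bounded outcome. Its falsification and breakdown points can be learned at the root-$n$ rate from any such data, so fragility can be confirmed as well as robustness. The density-based models can rule out this confirmation. Two questions remain open: the logarithmic gap in Theorem 4 for fixed $J$, and sharper constants for the interval in Theorem 3.

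## A Proofs for Section 2

We drop $x$ and $K$ from the notation when they are fixed.

**Proof of Theorem 1.**

*Necessity of (2), and part 2.* Let $F\in\Pi_x(K)$ and let $s$ be a schedule on $(a,b]$. By (1),
$$\begin{aligned}H[s]&\le\sum_{i=0}^m\big(F_{z_i}(t_{i+1})-F_{z_i}(t_i)\big)\\&=F_{z_m}(b)-F_{z_0}(a)+\sum_{i=1}^m\big(F_{z_{i-1}}(t_i)-F_{z_i}(t_i)\big)\\&\le F_{z_m}(b)-F_{z_0}(a)+Km.\end{aligned} \tag{4}$$
Taking $(a,b]=(-1,1]$ gives (2). Taking $(-1,t]$ and $(t,1]$ gives part 2.

*Sufficiency of (2), and part 3.* For $t\le t'$ and all $z,z'$,
$$H_z(t,t']\le L_z(t')-L_z(t)\le\sum_{z''}H_{z''}(t,t'],\qquad L_z(t)\ge L_{z'}(t)-K. \tag{5}$$
The first inequality follows by extending the last piece of a schedule from $t$ to $t'$. The second follows by replacing each $t_i$ with $\min\{t_i,t\}$, which preserves $m$ and $z_m$. The third follows by appending an empty piece with value $z$.

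By (5), $L_z$ is right-continuous, $L_z-H_z$ is nondecreasing, and $|L_z-L_{z'}|\le K$. Also $L_z(t)=0$ for $t<0$, and (2) gives $L_z(1)\le1$. Raising the value at $t=1$ to $1$ preserves these properties. Hence $(\underline F_z)\in\Pi_x(K)$.

The same three operations at the left end of a schedule give
$$H_z(t,t']\le U_z(t)-U_z(t')\le\sum_{z''}H_{z''}(t,t'],\qquad U_z(t)\ge U_{z'}(t)-K.$$
We have $U_z(1)=0$, and (2) gives $U_z(0)+H_z(0)\le U_z(-1)\le1$. Thus $\overline F_z(0)\ge H_z(0)$, and $(\overline F_z)\in\Pi_x(K)$.

Finally, (2) always holds when $m=0$. Solving it for $K$ when $m\ge1$ gives $\underline K_x$. ∎

**Proof of Corollary 1.** Means and quantiles are monotone in the cdf, and $\Pi(K)$ is a product of convex sets. Parts 1 and 2 then follow from Theorem 1 and $\mathbb EY(x)=\int_0^1(1-\sum_zp_zF_{x,z})\,dt$.

When $K=1$, no piece of a schedule has mass above the cost of a switch. So $L_{x,z}(t)=H_{x,z}(t)$ and $U_{x,z}(t)=H_{x,z}(t,1]$. This gives
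$$\underline{\mathrm{ATE}}(1)=\mathbb E[YX+(1-Y)(1-X)]-1=-\eta. \qquad∎$$

**Proof of Proposition 1.** By (5), $L_z$ is constant between support points and is zero below $y_1$. Suppose the formula holds below $y_k$, and take a schedule on $(-1,y_k]$ ending in $z$.

Let $z'$ be the value of the piece containing $y_k$. Through that piece the payoff is at most $\ell_{z'}^{k-1}+H_{z'}\{y_k\}=a^k_{z'}$. Later pieces are empty, and there is at least one if $z'\ne z$. Thus $L_z(y_k)\le\ell^k_z$. The reverse inequality follows from (5). The last claim is (2). ∎

## B Proofs for Section 3

**Proof of Lemma 1.** Set $F'_z(1)=1$ and, for $t<1$,
$$F'_z(t):=H'_z(t)+\min\{F_z(t)-H_z(t),\ 1-H'_z(1)\}.$$
Then $F'_z$ is a cdf and $F'_z-H'_z$ is nondecreasing.

For $t<1$, $F_z'(t)$ is the minimum of two terms. The first, $F_z(t)+H'_z(t)-H_z(t)$, is within $\delta$ of $F_z(t)$. The second satisfies
$$1-H'_z(t,1]\ge1-H_z(t,1]-\delta\ge F_z(t)-\delta.$$
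So $\|F'_z-F_z\|_\infty\le\delta$, and the triangle inequality gives $\|F'_z-F'_{z'}\|_\infty\le K+2\delta$. ∎

**Proof of Theorem 2.**

*Part 1.* If $\underline K(P')=0$, Lemma 1 gives $\underline K(P)\le2d(P,P')$.

For the converse, let $K=\underline K(P)$. For each $x$, take $F\in\Pi_x(K)$ and set $G=(\max_zF_z+\min_zF_z)/2$. This is a cdf within $K/2$ of every $F_z$. Let $\rho_z=dH_z/dF_z\in[0,1]$. Then
$$H_z(t)=\int_0^{F_z(t)}\rho_z(F_z^{-1}(u))\,du.$$
Define $H'_z(t)$ by the same integral with upper limit $G(t)$. It has the same total mass as $H_z$ and is within $K/2$ of it. Moreover, $G-H'_z$ is nondecreasing. The resulting $P'$ has $\underline K(P')=0$ and $d(P,P')\le K/2$.

*Part 2.* Since $\Pi_x(0)\ne\emptyset$, we may generate the sample so that $Y(x)=G^{-1}(V)$ for a single cdf $G$, with $V$ uniform given $Z$. The empirical cdfs of $Y(x)$ are then $\hat F_z=\hat G_z\circ G$, and any two are within $S$ of each other. Each $\hat F_z-\hat H_z$ is nondecreasing, since it counts the units with $X\ne x$. Hence $\hat F\in\Pi_x(S;\hat P)$ and $\underline K_x(\hat P)\le S$.

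If $X=x$ almost surely, $\hat F$ is the only tuple satisfying the first condition in (1). If also $G$ is continuous, then $\underline K_x(\hat P)=S$. ∎

Our lower bounds use the following form of Le Cam's method. Recall that total variation distance is at most $\frac12\sqrt{\chi^2}$.

**Lemma 2.** Suppose two priors induce sample distributions within total variation distance $1/2$. Suppose a parameter is at most $b$ with probability at least $7/8$ under the first prior, and at least $b+\Delta$ with probability at least $7/8$ under the second. Then every estimator has worst-case mean absolute error at least $\Delta/16$.

**Proof.** Test between the priors by comparing the estimator with $b+\Delta/2$. The two error probabilities sum to at least $1/2$, so one is at least $1/4$. Under that prior, the estimator is off by at least $\Delta/2$ with probability at least $1/8$. ∎

**Proof of Theorem 3.** The tuples in Lemma 1 have ATEs within $2\delta$ of each other. Hence
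$$\beta(\tau+2\delta;P')\le\beta(\tau;P)+2\delta\qquad\text{if }\delta\ge d(P,P'). \tag{6}$$
Next, mix an element of $\Pi(K)$ with an element of $\Pi(1)$ that has $\mathrm{ATE}=-\eta$, putting weight $\lambda$ on the latter. The mixture lies in $\Pi(K+\lambda)$. Hence
$$\beta(\tau';P)\le\beta(\tau;P)+\frac{\tau-\tau'}{\tau+\eta}\qquad\text{if }-\eta\le\tau'<\tau. \tag{7}$$

*Part 1.* Let $\delta=d(\hat P,P)$. The claim is trivial if $2\delta>\eta$. Otherwise (6) and (7) give
$$\beta(0;\hat P)\le\beta(-2\delta;P)+2\delta\le\beta(0;P)+2\delta/\eta+2\delta,$$
$$\beta(0;P)\le\beta(2\delta;P)+2\delta/\eta\le\beta(0;\hat P)+2\delta+2\delta/\eta.$$

*Part 2.* Write $\epsilon=\epsilon_\alpha$ and suppose $d(\hat P,P)\le\epsilon$. Applying (6) in each direction shows that the interval contains $\beta(P)$.

The formula for $\underline{\mathrm{ATE}}(1)$ gives $\hat\eta:=\eta(\hat P)\ge\eta-2\epsilon$. If $\hat\eta\ge2\epsilon$, then (7) for $\hat P$ gives
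$$\beta(-2\epsilon;\hat P)-\beta(2\epsilon;\hat P)\le\frac{4\epsilon}{2\epsilon+\hat\eta}\le\frac{4\epsilon}{\eta}.$$
Otherwise $4\epsilon/\eta>1$, and the length bound is trivial.

*Part 3.* The upper bound follows from part 1 and (3).

For the lower bound, let $Y$ be binary. Write $a_z=\mathbb P(Y=X=1\mid Z=z)$ and $b_z=\mathbb P(Y=X=0\mid Z=z)$, and give the other two cells probability $1/8$ each. Then $\eta=1/4$ and
$$\underline{\mathrm{ATE}}(K)=\frac1J\sum_z\Big(\max\{a_z,\max_{z'}a_{z'}-K\}+\max\{b_z,\max_{z'}b_{z'}-K\}\Big)-1.$$
Let $(a_z,b_z)=(5/8,1/8)$ on a set $A$ of $\lceil J/2\rceil$ values, and $(1/8,5/8)$ elsewhere. For $K\le1/2$ the bound equals $1/4-K$, so $\beta=1/4$.

For the alternative, draw $z^*$ uniformly from $A$ and move mass $\gamma\le1/8$ from $b_{z^*}$ to $a_{z^*}$. For $K\le1/2$ no summand falls. The summands for $z^*$ and for all $z\notin A$ rise by $\gamma$. So $\beta\ge1/4+\gamma/2$. All these distributions have $\underline K=0$.

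One observation at $z^*$ has $\chi^2$ divergence at most $10\gamma^2$. The mixture over $z^*$ therefore has $\chi^2\le(\exp(10n\gamma^2)-1)/|A|$. This is at most $1$ for $\gamma^2=\min\{1/64,\ \log(1+|A|)/(10n)\}$. Apply Lemma 2. ∎

**Proof of Theorem 4, part 1.** Fix $x$. Both compared quantities lie in $[0,1]$, so we may assume $nK\ge C_0\log J$ for a large constant $C_0$.

*Step 1: Cells.* Take $F\in\Pi_x(K/2)$. Let $b_1<\dots<b_N=1$ be the distinct points among $1$ and the quantiles $F_1^{-1}(kK)$, $1\le k\le1/K$. Set $b_0=-1$ and $O_j=(b_{j-1},b_j)$. Then $N\le2/K$ and $F_1(O_j)\le K$.

For any interval $I$ we have $H_z(I)\le F_z(I)\le F_1(I)+K$. Hence $H_z(O_j)\le2K$. Also $w_j:=\max_zH_z\{b_j\}$ satisfies $\sum_jw_j\le3$.

For a cell $B$, which is either some $O_j$ or some $\{b_j\}$, define
$$\omega(B):=\max_z\ \sup_{\text{intervals }I\subseteq B}|\hat H_z(I)-H_z(I)|.$$
Call $O_j$ *good* if $\omega(O_j)\le K/4$.

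*Step 2: Few switches per cell.* Suppose a schedule has $r$ switches in $O_j$. Telescoping as in (4), its $H$-mass in $O_j$ is at most $2K+rK/2$. If $O_j$ is good, its $\hat H$-mass there is at most $2K+rK/2+(r+1)K/4$.

Replace these switches with a single switch from the first value to the last. This saves $(r-1)K$, which covers either mass when $r\ge13$. So in $L$ we may allow at most 12 switches in every $O_j$. In $\hat L$ we may do so in every good $O_j$.

Comparing the two masses of such schedules cell by cell gives, for all $z$ and $t$,
$$|\hat L_z(t)-L_z(t)|\le13\sum_j\omega(O_j)+\sum_j\omega(\{b_j\})+\sum_j\mathbb 1(O_j\text{ not good})\sum_{z'}\hat H_{z'}(O_j). \tag{8}$$
The same argument applies to $U$.

*Step 3: Expectations.* Let $w=2K$ for $B=O_j$ and $w=w_j$ for $B=\{b_j\}$. Then
$$\mathbb P(\omega(B)>u)\le2J\exp\Big(-\frac{nu^2}{C(w+u)}\Big). \tag{9}$$
For $\{b_j\}$ this is Bernstein's inequality and a union bound. For $O_j$, the quantile transformation bounds the supremum for each $z$ by $2\sup_{v\le2K}|\hat G(v)-v|$, where $\hat G$ is a uniform empirical cdf. The process $(\hat G(v)-v)/(1-v)$ is a martingale. Doob's inequality for its exponential extends Bernstein's bound at $v=2K$ to the supremum.

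Integrating (9) gives $\mathbb E\,\omega(B)\le C(\sqrt{w\log J/n}+\log J/n)$. Since $\sum_j\sqrt{w_j}\le\sqrt{3N}$, the first two sums in (8) have expectation at most $C\sqrt{\log J/(nK)}$.

For the third sum, $\sum_z\hat H_z(O_j)$ has $L^2$ norm at most $3JK$. By Cauchy–Schwarz and (9), that sum has expectation at most $CJ^{3/2}\exp(-nK/C)$. This is at most $C/\sqrt{nK}$ when $C_0$ is large. Truncating $\hat L$ at 1 cannot increase the error. ∎

**Proof of Theorem 4, part 2.**

*Step 1: A family of distributions.* Let $N=\lfloor1/(12K)\rfloor$, so that $N\ge\max\{2,1/(24K)\}$. Fix points
$$0<v_0<u_1<v_1<\dots<u_N<v_N<\epsilon<1,$$
an amplitude $a\in(0,1]$, and $\theta\in[-1,1]^{N\times(J-1)}$.

Let $H_{1,J}$ put mass $4K$ on each $v_i$. For $z<J$, let $H_{1,z}$ put mass $2K(1+a\theta_{iz})$ on each $u_i$. All remaining mass is on $(Y,X)=(0,0)$. No schedule for $x=1$ has mass above $12KN\le1$, and no schedule for $x=0$ has mass above 1. So $\underline K=0$.

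Apply Proposition 1 with $x=1$. After each $v_i$ we have $\ell_z=\ell_J-K$ for all $z<J$. It follows that $\ell_J$ rises by $2Ka(\max_z\theta_{iz})_+$ at $u_{i+1}$, and by $4K$ at $v_{i+1}$. Also $U_{0,z}=0$ on $[0,1]$. Thus $\overline{\mathrm{ATE}}(K)$ is within $\epsilon$ of a known constant minus $2KaT(\theta)$, where
$$T(\theta):=\sum_{i=1}^N\big(\max_z\theta_{iz}\big)_+.$$
Since $\epsilon$ is arbitrary, it suffices to bound the risk of estimating $2KaT(\theta)$.

We may give the estimator more information. Let each observation with $z<J$ fall in block $i$ with probability $4K$, and in no block with the remaining probability. In block $i$ it carries a sign $\sigma=\pm1$, with probabilities $(1\pm a\theta_{iz})/2$. The actual observation is $(u_i,1)$ if $\sigma=1$ and $(0,0)$ otherwise.

*Step 2: The term $\log(1+JK)$.* Compare $\theta=0$ with the following prior. Independently for each $i$, set $\theta_{iz}=1$ at one uniformly chosen $z<J$, and zero elsewhere. Then $T=N$.

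Under $\theta=0$, the product of the likelihood ratios of $\theta$ and $\theta'$ has expectation
$$\prod_{z<J}\Big(1+4Ka^2\sum_i\theta_{iz}\theta'_{iz}\Big)^n\le\exp\Big(4nKa^2\sum_{i,z}\theta_{iz}\theta'_{iz}\Big).$$
Averaging over independent draws of $\theta$ and $\theta'$ gives
$$1+\chi^2\le\Big(1+\frac{\exp(4nKa^2)-1}{J-1}\Big)^N.$$
Choose $4nKa^2=\log(1+(J-1)/(2N))$. Then $a\le1$, $\chi^2\le1$, and $4nKa^2\ge\log(1+JK)$. The separation is $2KaN\ge a/12$. Lemma 2 gives risk at least $C^{-1}\sqrt{\log(1+JK)/(nK)}$.

*Step 3: The term $1/\log(1/K)$.* If $N$ is below a universal constant, Step 2 already gives this term. So let $N$ be large.

We use Lemma 1 of Cai and Low (2011), together with Bernstein's lower bound for polynomial approximation of $|\theta|$. For each even $q\ge2$, they give symmetric distributions $\mu_0,\mu_1$ on $[-1,1]$ with equal moments through order $q$ and
$$\int|\theta|\,d\mu_1-\int|\theta|\,d\mu_0\ge\frac{1}{Cq}.$$

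Let $q$ be the least even integer at least $4\log N$, and let $a^2=q/(40nK)\le1$. Draw the $\theta_{i1}$ iid from $\mu_0$ or from $\mu_1$, and set all other entries to zero.

Condition on the block labels, and let $r_i$ be the number of signs in block $i$ for $z=1$. Relative to fair signs, these signs have density $\int\prod_k(1+a\theta\sigma_k)\,d\mu_j(\theta)$. Expand this in the orthonormal products of signs. Terms of degree at most $q$ agree under the two priors. So the total variation distance in block $i$ is at most $\big(\sum_{k>q}\binom{r_i}{k}a^{2k}\big)^{1/2}$.

We have $\mathbb E\binom{r_i}{k}\le(4nK)^k/k!$, and $(q/10)^k/k!\le\exp(-k)$ for $k>q$. Summing over blocks and using Jensen's inequality, the total distance is at most $N\exp(-q/2)\le1/2$.

The means of $T$ under the two priors differ by at least $N/(Cq)$, and its variances are at most $N/4$. For large $N$, Chebyshev's inequality lets us apply Lemma 2 with separation of order $KaN/q$. This is of order $(nKq)^{-1/2}$, and $q\le C\log(1/K)$. Taking the larger of the bounds from Steps 2 and 3 completes the proof. ∎

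## C Proof for Section 4

**Proof of Proposition 2.** Under $P_0$, $H_{x,z}$ has density $g_x/2\le1$. Uniform potential outcomes are therefore consistent with the baseline model, and they give $\mathrm{ATE}=0$. This proves the first claim.

For each $x$, split $[0,1]$ into $M$ intervals of equal $g_x$-probability. Split each interval into two halves of equal $g_x$-probability. An independent fair coin for each interval assigns one half to $z=1$ and the other to $z=2$. Given the coins $\sigma$, define $P_\sigma$ by letting $H_{x,z}$ have density $g_x$ on the halves assigned to $z$, and zero elsewhere.

Each $P_\sigma$ is consistent with the baseline model, which forces $f_{x,z}=g_x$ and $\mathrm{ATE}=1/3$. Under $P_0$, by contrast, the baseline lower bound is $-1/3$.

Under $P_\sigma$, at each $y$ one of $f_{x,1},f_{x,2}$ is at least $g_x$. The marginal sensitivity model then makes their average at least $g_x(1+1/\Lambda)/2$. Applying this to $\mathbb EY(1)$ and $\mathbb E[1-Y(0)]$ gives
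$$\mathrm{ATE}\ge\tfrac23(1+1/\Lambda)-1.$$
This is positive for $\Lambda<2$, that is, for $c<1/6$. The supremum distance model makes the average at least $g_x-\kappa/2$. This gives $\mathrm{ATE}\ge1/3-\kappa/2$, which is positive for $\kappa<2/3$. So the breakdown points under every $P_\sigma$ are at least $2$, $1/6$, and $2/3$.

Under both $P_0$ and $P_\sigma$, each observation's pair of treatment and interval is uniform on $2M$ values. Given that these pairs are all distinct, the sample has the same distribution under $P_0$ as under the average of the $P_\sigma$. The two sample distributions are thus within total variation distance $n^2/M$.

A valid upper confidence bound reaches the stated value with probability at least $1-\alpha$ under each $P_\sigma$. It therefore does so with probability at least $1-\alpha-n^2/M$ under $P_0$. Let $M\to\infty$. ∎
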